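\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,array,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\setlist[enumerate]{label=(\alph*),itemsep=2pt,topsep=3pt}

\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prb}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\Id}{\mathrm I}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
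\newcommand{\M}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Low-Rank Quantum State Tomography with\\
Bounded-Outcome Joint Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nayak and Zhou showed that learning a rank-$r$ state on $\C^d$ to trace norm
error $\eps$, with joint measurements on at most $t$ samples, takes
$\Theta(dr^2/(\eps^2\min\{r,\sqrt t\}))$ samples. Their measurement has a
continuum of outcomes, and they asked how many outcomes are needed. We extend
their theorem to measurements with at most $L$ outcomes, and we remove the rank
promise from its upper bound. For all $d,r,t,L$ and all $\eps$ below a
constant, estimating an arbitrary state in the Ky Fan $r$-norm takes
\[
 \Theta\left(\frac{dr^2}{\eps^2\kappa}\right)\ \text{samples},\qquad
 \kappa=\min\left\{r,\ \sqrt t,\ \frac Ld,\
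 1+\sqrt{\frac{\log L}{\log(2+d^2/\log L)}}\right\}.
\]
The case $r=d$ is trace norm tomography. Under a rank promise, far fewer
outcomes can suffice. For that problem we prove a lower bound for all
$d,r,t,L$, and match it by a two-stage protocol when $\eps\le r^{-3}$. At such
accuracy, if $d,t\ge r^2$, then $\Theta(dr)$ outcomes are necessary and
sufficient for the collective rate $dr/\eps^2$. Without the promise, the number
is $(2d/r)^{\Theta(r^2)}$.

The lower bounds follow from two Fisher information inequalities for
measurements with few outcomes. The upper bounds use an exact exponential
moment identity for the Gaussian joint measurement, and a new measurement for
small rotations of the support.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The goal of quantum state tomography is to approximate an unknown state $\rho$
on $\C^d$ by measuring independent samples of it. If $\rho$ has rank at most
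$r$ and all samples may be measured together, then trace norm error $\eps$ costs
$\Theta(dr/\eps^2)$ samples \cite{OW16,HHJWY17,SSW25}. Nayak and Zhou
\cite{NZ26} recently found the cost when no measurement may involve more than
$t$ samples. For small $\eps$ it is
\begin{equation}\label{eq:NZ}
 \Theta\left(\frac{dr^2}{\eps^2\min\{r,\sqrt t\}}\right),
\end{equation}
whether or not the measurements are chosen adaptively.

This rate places no limit on what is read out of a measurement. Indeed, the
outcome of the measurement in \cite{NZ26} is a complex matrix. A device has
finitely many detectors or readout qubits, and a node in a network reports
finitely many bits. Nayak and Zhou ask how many outcomes are needed to retain
the rate \eqref{eq:NZ} \cite[Sec.~6]{NZ26}. The effect of limiting the outcomes
has been studied for single-sample measurements \cite{LN25,ADLY25}, where $d$
outcomes are enough. Our subject is the case $t>1$, in which the advantage of
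joint measurements has to be paid for with more outcomes.

A \emph{$(t,L)$-protocol} makes a sequence of measurements, each on at most $t$
fresh samples and with at most $L$ outcomes. A measurement may depend on a
random seed and on earlier outcomes. Throughout, $d\ge2$, $1\le r\le d$,
$t\ge1$ and $L\ge2$ are integers. We consider two tasks, each to be solved with
probability at least $2/3$.
\begin{itemize}
\item \emph{Rank-$r$ tomography.} Given that $\rho$ has rank at most $r$, output
a state $\widehat\rho$ with $\norm{\widehat\rho-\rho}_1\le\eps$. This is the task
in \cite{NZ26}.
\item \emph{Ky Fan estimation.} With no promise on $\rho$, output a state
$\widehat\rho$ with $\norm{\widehat\rho-\rho}_{(r)}\le\eps$. Here
$\norm\cdot_{(r)}$ is the sum of the $r$ largest singular values.
\end{itemize}
The tasks coincide when $r=d$. In general, a solution to the second solves the
first with error $4\eps$. It also handles states that are only close to rank
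$r$, since it gives a rank-$r$ approximation of any state whose trace norm error
is within $4\eps$ of the best possible; see Section~\ref{sec:norms}.

The quantity $\min\{r,\sqrt t\}$ in \eqref{eq:NZ} is replaced in our results by
\begin{align}
 \kappa=\kappa(d,r,t,L)&\coloneqq\min\left\{r,\ \sqrt t,\ \frac Ld,\ 1+\sqrt u\right\},
 &u&\coloneqq\frac{\log L}{\log(2+d^2/\log L)},\label{eq:kappa}\\
 \lambda=\lambda(d,r,t,L)&\coloneqq\min\left\{r,\ \sqrt t,\ \frac Ld,\
 1+\frac tr+\frac{\beta}{\log(2+\beta r/t)}\right\},
 &\beta&\coloneqq\log\left(1+\frac Ld\right).\label{eq:lambda}
\end{align}
We also write $\kappa_0\coloneqq\kappa(r,r,t,L)$.

\begin{theorem}[Adaptive lower bounds]\label{thm:lower}
There are universal constants $c,\eps_0>0$ with the following property. Let
$0<\eps\le\eps_0$, and let a $(t,L)$-protocol use at most $n$ samples.
\begin{enumerate}
\item If it solves Ky Fan estimation, then
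$\displaystyle n\ge c\,\frac{dr^2}{\eps^2\kappa}$.
\item If it solves rank-$r$ tomography, then
$\displaystyle n\ge\frac c{\eps^2}\left(\frac{r^3}{\kappa_0}+\frac{dr^2}{\lambda}\right)$.
\end{enumerate}
\end{theorem}

The first bound is attained for all values of the parameters.

\begin{theorem}[Nonadaptive upper bound without a rank promise]\label{thm:kyfan}
For every $0<\eps\le1$, a nonadaptive $(t,L)$-protocol solves Ky Fan estimation
with $O(dr^2/(\eps^2\kappa))$ samples.
\end{theorem}

The second is attained once the error is below a threshold that depends only on
the rank.

\begin{theorem}[Two-stage upper bound with a rank promise]\label{thm:rank}
For every $0<\eps\le r^{-3}$, a $(t,L)$-protocol consisting of two nonadaptive
stages solves rank-$r$ tomography with
\[
 O\left(\frac1{\eps^2}\left(\frac{r^3}{\kappa_0}+\frac{dr^2}{\lambda}\right)\right)
\]
samples.
\end{theorem}

All implied constants are universal. For large $L$, each of
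$\kappa,\kappa_0,\lambda$ equals $\min\{r,\sqrt t\}$, and
Theorems~\ref{thm:lower} and~\ref{thm:kyfan} give back the rate \eqref{eq:NZ},
now also without a rank promise. The lower bounds remain informative when $t$ is
unlimited. The theorems also determine how large $L$ has to be.

\begin{corollary}[Number of outcomes]\label{cor:outcomes}
Let $v\coloneqq\min\{r,\sqrt t\}$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item Ky Fan estimation at the rate \eqref{eq:NZ} is possible if
$L\ge(2d/v)^{v^2}$, and it requires $\log L=\Omega(v^2\log(2d/v))$.
\item If $d,t\ge r^2$ and $\eps\le r^{-3}$, then rank-$r$ tomography has sample
complexity
\[
 \Theta\left(\frac{dr}{\eps^2}\max\left\{1,\frac{dr}{L}\right\}\right).
\]
\end{enumerate}
\end{corollary}

For example, when $r=d$ and $t\le d^2$, the factor $\sqrt t$ gained from joint
measurements requires $\Theta(t\log(2d^2/t))$ bits of readout per measurement.
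Measurements with $\mathrm{poly}(d)$ outcomes gain only a constant factor over
single-sample tomography, however many samples they act on. Part~(b) shows that
an exact rank promise changes this. It suffices to have about as many outcomes
as the state has parameters.

One range is left open. For rank-$r$ tomography, our bounds match if
$\eps\le r^{-3}$. They also match for all $\eps\le\eps_0$ if $r=\Theta(d)$ or
$\lambda=O(\kappa)$. In the remaining cases we do not determine the sample
complexity.

\subsection*{Related work}

Table~\ref{tab:prior} shows how the closest earlier results depend on $t$ and
$L$. We know of no earlier characterization of the sample complexity of joint
measurements with a bounded number of outcomes.

\begin{table}[htb]
\centering\small
\caption{Sample complexity of trace norm tomography for small $\eps$.}
\label{tab:prior}
\medskip
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.39\textwidth}>{\raggedright\arraybackslash}p{0.35\textwidth}@{}}
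\toprule
Outcomes & $t=1$ & General $t$\\
\midrule
Unlimited & $\Theta(dr^2/\eps^2)$ \cite{GKKT20,NZ26}
 & $\Theta(dr^2/(\eps^2\min\{r,\sqrt t\}))$ \cite{NZ26}\\
\midrule
At most $L$ & $\Omega(d^2r^2/(L\eps^2))$, nonadaptive \cite{LN25}\par
 $\widetilde\Theta(d^4/(\eps^2\min\{L,d\}))$, $r=d$ \cite{ADLY25}
 & Theorems~\ref{thm:lower}--\ref{thm:rank}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Bounded-sample joint measurements.}
Chen, Li, and Liu \cite{CLL24} discovered the $\sqrt t$ tradeoff for $r=d$ in a
restricted range of $t$. The upper bound for all $t$ is due to Pelecanos,
Spilecki, and Wright \cite{PSW25}, with a second proof by random purification in
\cite{PSTW25}. Keskin, Luo, Majid, and Radzihovsky \cite{KLMR26} proved the
lower bound for $r=d$ concurrently with \cite{NZ26}. We take from \cite{NZ26} the
hard family, the reduction to Fisher information, and the Gaussian measurement.
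For unrestricted measurements, low-rank approximation without a promise goes back
to O'Donnell and Wright \cite{OW16}. Sub-gamma tail bounds for a random
purification estimator, which are close in spirit to our
Lemma~\ref{lem:mgf}, appear in \cite{PSTW26}.

\paragraph{The number of outcomes.}
Every measurement in finite dimension is a random choice among measurements with
finitely many outcomes \cite{CDS07}. Our Lemma~\ref{lem:simulation} is a variant
of this fact, proved by sampling effects at random as in measurement compression
\cite{Win04}. Order $dr$ outcomes suffice to identify a rank-$r$ state from exact
probabilities \cite{HMW13}, and order $d$ outcomes suffice for locally optimal
estimation of a pure state \cite{LFGKC16}. Corollary~\ref{cor:outcomes}(b) may be
seen as a mixed state counterpart of the latter result. Yamagata \cite{Yam26}
gives general upper bounds on the number of outcomes needed for optimal
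estimation.

\paragraph{Estimation under communication constraints.}
Barnes, Han, and \"Ozg\"ur \cite{BHO20} bound the Fisher information of a short
message about a classical sample and then apply the van Trees inequality. Our
lower bounds follow this plan. Simulating a sample exactly from short messages is
an idea of Acharya, Canonne, and Tyagi \cite{ACT20}, used for tomography in
\cite{ADLY25}. The classical analogue of our problem, with several samples per
message, is studied in \cite{ACLST21}.

\subsection*{Organization}

Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim}
fixes notation and states the results we use from \cite{NZ26}.
Sections~\ref{sec:lower} and~\ref{sec:upper} contain the proofs of the lower and
upper bounds. Section~\ref{sec:discussion} lists open questions.

\section{Proof overview}\label{sec:overview}

\subsection{Lower bounds}

The hard states are maximally mixed on an $r$-dimensional subspace near a fixed
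subspace $S$. If a measurement gains Fisher information at most $\phi d/r$ per
sample about this subspace, then $\Omega(dr^2/(\eps^2\phi))$ samples are needed.
It therefore suffices to bound $\phi$ in terms of $L$.

To first order, rotating the support moves one of the $s$ measured samples out of
$S$. The score of a given outcome points in a single direction of rotation. The
squared amplitude of that rotation is an occupation number, whose spectrum is
binomial with mean $s/r$. An outcome can do better than this mean only by using
the binomial tail, and $L$ outcomes can use at most $L$ such tails. This gives
$\phi=O(\lambda)$.

Without a rank promise, we may mix the hard states equally with $\Id/d$. The
states then have full rank, and the score of an outcome is a block of the sum of
the marginals of a posterior state. An outcome of probability $p$ moves the
posterior by relative entropy at most $\log(1/p)$. We show that the squared norm
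of this block is bounded by the relative entropy times the largest occupation
number, divided by a logarithmic factor. This gives $\phi=O(\kappa)$. The same
bound in dimension $r$ accounts for the term $r^3/\kappa_0$.

\subsection{The tomography protocols}

For Theorem~\ref{thm:kyfan}, we compute an exponential moment of the Gaussian
measurement exactly. A net argument then bounds the Ky Fan error for every state.
The measurement on $s$ samples lies in an algebra of dimension
$\binom{d^2+s-1}{s}$, and it can be simulated with a number of outcomes
polynomial in this dimension. We take $s$ of order $\kappa^2$.

For Theorem~\ref{thm:rank}, a first stage finds an approximate support $S$. The
expensive part of the state is then the block from $S$ to $S^\perp$. We estimate
it by interfering the subspace in which all samples lie in $S$ with the subspace
in which exactly one does not. An outcome records a basis vector of $S^\perp$,
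one of $q$ random vectors of $S$, and a phase. To gain a factor $k$, the recorded
vector of $S$ must be occupied by about $k$ samples. This is typical when $kr$
samples are measured, and then $q=k$ suffices. With fewer samples it is a rare
event, and $q$ is roughly the inverse of its probability. This is the binomial
tail that appears in the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Norms and protocols}\label{sec:norms}

Logarithms are natural. The letters $c,C$ denote positive universal constants
whose values may change between occurrences. We write $\norm\cdot_1$,
$\norm\cdot_\F$ and $\norm\cdot_\op$ for the trace, Frobenius and operator norms,
and $P^\perp=\Id-P$ for a projector $P$. Let $\mathcal T_r$ be the set of
Hermitian matrices of rank at most $r$ and operator norm at most $1$. For
Hermitian $Z$,
\begin{equation}\label{eq:dual}
 \norm Z_{(r)}=\max_{H\in\mathcal T_r}\Tr(HZ),\qquad
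 \norm Z_{(2r)}\le2\norm Z_{(r)}.
\end{equation}
For positive semidefinite $A,B$ of equal trace, the relative entropy is
$D(A\|B)=\Tr A(\log A-\log B)$.

Replacing an estimate by a nearest point of a closed set that contains the target
at most doubles the error. Estimates may therefore be arbitrary Hermitian
matrices. If the target has rank at most $r$, then projecting onto such states
turns Ky Fan error $\eps$ into trace norm error $4\eps$, because the difference
has rank at most $2r$.

For a general state $\rho$, let $E=\rho-\widehat\rho$ satisfy
$\norm E_{(r)}\le\eps$, and let $P$ project onto $r$ top eigenvectors of the state
$\widehat\rho$. Then $\rho-P\widehat\rho P=P^\perp\rho P^\perp+PE+P^\perp EP$ and
$\Tr(P\rho)\ge\norm\rho_{(r)}-2\eps$. Hence
$\norm{\rho-P\widehat\rho P}_1\le1-\norm\rho_{(r)}+4\eps$, as claimed in the
introduction.

Our protocols are those of \cite[Sec.~3.5]{NZ26} with one further restriction.
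For each value of the seed and of the earlier outcomes, the POVM in the next
round has at most $L$ effects. The seed and the classical computation are
unrestricted, and the bound on the number of samples must hold on every
execution. A protocol is nonadaptive if its POVMs depend only on the seed.
Applying a known channel to each sample before measuring changes neither $t$
nor $L$.

\subsection{Excitations and occupation numbers}\label{sec:excitations}

Let $\C^d=S\oplus S^\perp$, where $\dim S=r$ and $m\coloneqq d-r\ge1$, and let
$\Pi$ project onto $S$. We regard $H\in\C^{m\times r}$ as a map from $S$ to
$S^\perp$, extended by zero. The blocks of an operator $\sigma$ are
$\sigma_{00}=\Pi\sigma\Pi$, $\sigma_{10}=\Pi^\perp\sigma\Pi$ and
$\sigma_{11}=\Pi^\perp\sigma\Pi^\perp$.

For $s$ samples, let $\cH_0=S^{\otimes s}$. Let $\cH_1$ be spanned by the product
vectors with one factor in $S^\perp$ and the others in $S$. We denote the
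corresponding projectors by $P_0,P_1$, and put
\[
 \tr\coloneqq r^{-s}\Tr,\qquad\text{so that}\qquad \tr P_0=1,\quad \tr P_1=sm/r.
\]
Write $A^{[a]}$ for $A$ acting on the $a$-th tensor factor. For
$H\in\C^{m\times r}$ and a unit vector $h$, define
\[
 R_H\coloneqq\sum_{a=1}^sH^{[a]}P_0:\cH_0\to\cH_1,\qquad
 N_h\coloneqq\sum_{a=1}^s(hh^\dagger)^{[a]}.
\]
Since $\Pi H=0$, cross terms vanish and
\begin{equation}\label{eq:RR}
 R_H^\dagger R_H=\sum_{a=1}^s(H^\dagger H)^{[a]}\quad\text{on }\cH_0.
\end{equation}
If $h\in S$, a uniformly random eigenvalue of $N_h$ on $\cH_0$ has the binomial
law $\Bin(s,1/r)$.

\subsection{Fisher information}

Suppose $r\le d/2$. For $X\in\C^{m\times r}$, let $\rho_X$ be maximally mixed on
$\{x+Xx:x\in S\}$. The derivative of $\rho_X$ at $0$ in direction $H$ is
$(H+H^\dagger)/r$. For a finite POVM $\M=(M_z)$ on $s$ samples, put
$p_X(z)=\Tr(M_z\rho_X^{\otimes s})$. The trace of the Fisher information matrix
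is
\[
 \Tr\cI_\M(X)=\sum_{z:\,p_X(z)>0}\frac{\norm{\nabla p_X(z)}_2^2}{p_X(z)},
\]
where the gradient is in the $2mr$ real coordinates of $X$.

\begin{fact}[{\cite[Proposition~4.2 and Sec.~4.2.2]{NZ26}}]\label{fact:fisher}
Let $\M$ be a POVM on $s$ samples, and let $X\in\C^{m\times r}$.
\begin{enumerate}
\item $\Tr\cI_\M(X)\le C(ds/r)\min\{r,\sqrt s\}$.
\item There is a unitary $U$ on $\C^d$ such that
$\Tr\cI_\M(X)\le\Tr\cI_{\widetilde\M}(0)$, where $\widetilde\M$ is the conjugate
of $\M$ by $U^{\otimes s}$.
\end{enumerate}
\end{fact}

\begin{fact}[{\cite[Lemmas~4.6 and 4.9--4.12]{NZ26}}]\label{fact:trees}
Let $0<a\le1/4$ and $p=2mr$, and consider an adaptive protocol run on $\rho_X$.
\begin{enumerate}
\item The Fisher information of the transcript is the expected sum of the Fisher
informations of the POVMs used.
\item There is a prior on $\{\norm X_\op<a\}$ with the following property. If the
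transcript has Fisher information trace at most $\mathcal J$ for all $X$, then
every estimator with $\norm{\widehat X}_\op\le a$ satisfies
\[
 \E\norm{\widehat X-X}_1\ge\frac{p^2}{2a(\mathcal J+Cpd/a^2)}.
\]
\item Suppose the protocol estimates every $\rho_X$ to trace norm error $\eta$
with probability at least $2/3$. For each $\delta\in(0,1)$, a number $K(\delta)$
of independent runs give an estimator with $\norm{\widehat X}_\op\le a$ and
$\E_X\norm{\widehat X-X}_1\le14r\eta+2\delta ar$ whenever $\norm X_\op\le a$.
\end{enumerate}
\end{fact}

\subsection{The Gaussian joint measurement}

Let $\gamma_\ell$ be the standard complex Gaussian law on $\C^{d\times\ell}$, for
$1\le\ell\le\min\{d,s\}$, and let
$\Gamma_\ell=\int(GG^\dagger)^{\otimes s}\dd\gamma_\ell(G)$ and $\Gamma_0=0$. Let
$\Delta_\ell$ be the support projector of $\Gamma_\ell$ minus that of
$\Gamma_{\ell-1}$. With $\Gamma_\ell^+$ denoting the pseudoinverse, define
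\[
 \M_s(\ell,\dd G)=\Delta_\ell(\Gamma_\ell^+)^{1/2}(GG^\dagger)^{\otimes s}
 (\Gamma_\ell^+)^{1/2}\Delta_\ell\,\dd\gamma_\ell(G).
\]
We write $(J,G)$ for an outcome, where $G\in\C^{d\times J}$.

\begin{fact}[{\cite[Lemmas~5.2, 5.3, 5.5 and 5.6]{NZ26}}]\label{fact:gauss}
$\M_s$ is a POVM. The operators $\Gamma_\ell$ and $\Delta_\ell$ commute with
permutations of the samples, and with $A^{\otimes s}$ for every $A$. For every
state $\rho$, the outcome on $\rho^{\otimes s}$ satisfies $\E J\le C\sqrt s$.
\end{fact}

For $s=1$ we have $J=1$ and $\M_1(\dd g)=gg^\dagger\dd\gamma_1(g)$, so these
statements are immediate in every dimension, including dimension one.

\section{Fisher information bounds for measurements with few outcomes}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We bound the information in one
measurement, first for the states $\rho_X$ and then for noisy versions of them.
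We then convert these bounds into sample lower bounds. Until the final proof, we
assume $r\le d/2$.

\subsection{States of exact rank}

\begin{proposition}[Fisher information trace with $L$ outcomes]\label{prop:exact}
Every POVM $\M$ with at most $L$ outcomes on $s\le t$ samples satisfies
$\Tr\cI_\M(X)\le C\lambda\,ds/r$ for all $X$.
\end{proposition}

\begin{proof}
By Fact~\ref{fact:fisher}(b), we may take $X=0$. We first show that, for every
$g\ge0$,
\begin{equation}\label{eq:tail}
 \Tr\cI_\M(0)\le\frac{4ds}r
 \left(g+\frac Ld\,\Prb\bigl[1+\Bin(s-1,1/r)>g\bigr]\right).
\end{equation}
We have $p_0(z)=\tr(P_0M_z)$, and the derivative of $p_X(z)$ at $0$ in direction
$H$ is $2\operatorname{Re}\tr(P_0M_zR_H)$. Choose $H$ with $\norm H_\F=1$ that
maximizes this derivative, and write $R_z=R_H$. By Cauchy--Schwarz,
\[
 \norm{\nabla p_0(z)}_2^2\le4p_0(z)\tr(M_zR_zR_z^\dagger).
\]
Let $(\cdot)_+$ denote the positive part. Then
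$R_zR_z^\dagger\preceq gP_1+(R_zR_z^\dagger-g)_+$. Since $M_z\preceq\Id$, and
$R_zR_z^\dagger$ and $R_z^\dagger R_z$ have the same nonzero eigenvalues,
\begin{equation}\label{eq:split}
 \tr(M_zR_zR_z^\dagger)\le g\tr(M_zP_1)+\tr(R_z^\dagger R_z-g)_+.
\end{equation}
By \eqref{eq:RR} and $\Tr(H^\dagger H)=1$, the operator $R_z^\dagger R_z$ is a
convex combination of operators $N_h$ with $h\in S$. Let $N\sim\Bin(s,1/r)$.
Convexity of $A\mapsto\Tr A_+$ gives
\[
 \tr(R_z^\dagger R_z-g)_+\le\E(N-g)_+\le\E[N\mathbf 1_{N>g}]
 =\frac sr\Prb\bigl[1+\Bin(s-1,1/r)>g\bigr].
\]
Summing \eqref{eq:split} over the outcomes and using $\tr P_1\le ds/r$ proves
\eqref{eq:tail}.

It remains to obtain each of the four terms in \eqref{eq:lambda}. The first two
come from Fact~\ref{fact:fisher}(a), and the third from \eqref{eq:tail} with
$g=0$. For the fourth, put $\mu=t/r$, $\theta=\log(2+\beta/\mu)$ and
$g=1+(\mu+2\beta)/\theta$. The Chernoff bound gives
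\[
 \Prb\bigl[\Bin(s-1,1/r)>g-1\bigr]\le
 \exp\bigl(\mu(\ee^\theta-1)-\theta(g-1)\bigr)=\ee^{-\beta}\le d/L.
\]
The bracket in \eqref{eq:tail} is then at most $g+1\le2(1+\mu+\beta/\theta)$.
\end{proof}

\subsection{States with depolarizing noise}

Let $\Phi(\sigma)=\frac12\sigma+\frac1{2d}\Tr(\sigma)\Id$. For a POVM $\M$ on $s$
samples, let $\M^\Phi$ be the POVM that applies $\Phi$ to every sample and then
measures $\M$.

\begin{proposition}[Fisher information trace under noise]\label{prop:noisy}
Every POVM $\M$ with at most $L$ outcomes on $s\le t$ samples satisfies
$\Tr\cI_{\M^\Phi}(X)\le C\kappa\,ds/r$ for all $X$.
\end{proposition}

We begin with a change of variables used in \cite{ZH18,KLMR26}. Write
\[
 \tau\coloneqq\Phi(\rho_0)=\tau_0\Pi+\tau_1\Pi^\perp,\qquad
 \tau_0=\frac1{2r}+\frac1{2d}\le\frac1r,\qquad \tau_1=\frac1{2d}.
\]
For each nonzero effect $M_z$, define its probability and posterior state by
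\[
 p_z=\Tr(M_z\tau^{\otimes s}),\qquad
 \sigma_z=p_z^{-1}(\tau^{1/2})^{\otimes s}M_z(\tau^{1/2})^{\otimes s}.
\]
Let $\Xi_z$ be the sum of the $s$ single-sample marginals of $\sigma_z$. In this
subsection, $\E$ averages over $z$ with weights $p_z$, so
$\E\sigma_z=\tau^{\otimes s}$. The score of $z$ in direction $H$ is
\[
 \Tr\left(\Xi_z\,\tau^{-1/2}\frac{H+H^\dagger}{2r}\tau^{-1/2}\right)
 =\frac{\operatorname{Re}\Tr(H^\dagger\Xi_z)}{r\sqrt{\tau_0\tau_1}}.
\]
Since $r^2\tau_0\tau_1\ge r/(4d)$, it follows that
\begin{equation}\label{eq:score}
 \Tr\cI_{\M^\Phi}(0)\le\frac{4d}r\,\E\norm{(\Xi_z)_{10}}_\F^2.
\end{equation}
The next lemma bounds this block in terms of relative entropy.

\begin{lemma}[Entropy cost of the off-diagonal block]\label{lem:entropy}
If $0\preceq\Xi\preceq g\Id$ and $\Tr\Xi=s$, then
\[
 \norm{\Xi_{10}}_\F^2\le\frac{4g\,D(\Xi\|s\tau)}{\log(2+gd/s)}.
\]
\end{lemma}

\begin{proof}
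Take a singular value decomposition $\Xi_{10}=\sum_{j=1}^rx_jf_jh_j^\dagger$, with
orthonormal $h_j\in S$, orthonormal $f_j\in S^\perp$, and $0\le x_j\le g$. We
bound the relative entropy from below in two ways.

First, let $\tan\theta_j=x_j/g$, and let $\Pi'$ project onto the span of the
orthonormal vectors $h_j'=\cos\theta_j\,h_j+\sin\theta_j\,f_j$. We have
\[
 h_j'^\dagger\Xi h_j'-h_j^\dagger\Xi h_j
 \ge2x_j\sin\theta_j\cos\theta_j-g\sin^2\theta_j
 =\frac{x_j^2}g\cos^2\theta_j\ge\frac{x_j^2}{2g}.
\]
For $\tau'=\tau_0\Pi'+\tau_1(\Id-\Pi')$, nonnegativity of $D(\Xi\|s\tau')$ gives
\begin{equation}\label{eq:ent1}
 D(\Xi\|s\tau)\ge\Tr\Xi(\log\tau'-\log\tau)
 =\log\frac{\tau_0}{\tau_1}\,\Tr\Xi(\Pi'-\Pi)
 \ge\frac{\norm{\Xi_{10}}_\F^2}{2g}\log\left(1+\frac dr\right).
\end{equation}

Second, take an orthonormal basis containing the vectors $(h_j\pm f_j)/\sqrt2$.
Let $y_i\le g$ and $\mu_i\le s/r$ be the diagonal entries of $\Xi$ and $s\tau$ in
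this basis. By data processing,
$D(\Xi\|s\tau)\ge\sum_i(y_i\log(y_i/\mu_i)-y_i+\mu_i)$. By Taylor's formula, the
$i$-th summand equals
\[
 (y_i-\mu_i)^2\int_0^1\frac{(1-w)\dd w}{(1-w)\mu_i+wy_i}
 \ge\frac{(y_i-\mu_i)^2}2\int_0^{1/2}\frac{\dd w}{s/r+wg}
 \ge\frac{(y_i-\mu_i)^2}{4g}\log\left(1+\frac{gr}s\right).
\]
The two vectors $(h_j\pm f_j)/\sqrt2$ have the same value of $\mu_i$, and their
values of $y_i$ differ by $2x_j$. They therefore contribute at least $2x_j^2$ to
$\sum_i(y_i-\mu_i)^2$. Hence
\begin{equation}\label{eq:ent2}
 D(\Xi\|s\tau)\ge\frac{\norm{\Xi_{10}}_\F^2}{2g}\log\left(1+\frac{gr}s\right).
\end{equation}
Add \eqref{eq:ent1} and \eqref{eq:ent2}, and use $(1+d/r)(1+gr/s)\ge2+gd/s$.
\end{proof}

To control $g$, we adapt the symmetric subspace argument of
\cite[Lemma~4.4]{NZ26}.

\begin{lemma}[Largest occupation number]\label{lem:occupation}
$(\E\norm{\Xi_z}_\op^2)^{1/2}\le Cs/\min\{r,\sqrt s\}$.
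\end{lemma}

\begin{proof}
Let $k=\lceil\sqrt s\rceil+1$. Let $\Omega$ be the sum, over all $k$-element sets
of samples, of the projector onto the symmetric subspace of those samples. For a
unit vector $h\in\C^d$, the operator $\binom{N_h}k$ is the corresponding sum of
the projectors $(hh^\dagger)^{\otimes k}$. Therefore
\[
 (N_h-k)_+^k\preceq k!\binom{N_h}k\preceq k!\,\Omega.
\]
Since $\norm{\Xi_z}_\op=\max_h\Tr(\sigma_zN_h)$, Jensen's inequality gives
$(\norm{\Xi_z}_\op-k)_+^k\le k!\Tr(\sigma_z\Omega)$. We average over $z$ and
expand each symmetric projector into permutations. Let $c(\pi)$ count the cycles
of a permutation $\pi$ of $k$ elements. Using $\Tr\tau^i\le r^{1-i}$, we get
\[
 \E(\norm{\Xi_z}_\op-k)_+^k\le\binom sk\sum_\pi r^{c(\pi)-k}
 =\binom sk\prod_{i=0}^{k-1}\left(1+\frac ir\right)
 \le\left(\frac{\ee s}k+\frac{\ee s}r\right)^k.
\]
As $k\ge2$, the second moment is controlled by the $k$-th, and
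$(\E\norm{\Xi_z}_\op^2)^{1/2}\le k+\ee s/k+\ee s/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noisy}]
The POVM $\M^\Phi$ has at most $L$ outcomes, so Proposition~\ref{prop:exact}
gives the first three terms in \eqref{eq:kappa}. It remains to prove the bound
$C\sqrt u\,ds/r$. Let $v=\min\{r,\sqrt s\}$. By Fact~\ref{fact:fisher}(a), we may
assume $v>\sqrt u$. Since $\Phi$ commutes with unitary conjugation,
Fact~\ref{fact:fisher}(b) lets us take $X=0$.

We have $\sigma_z\preceq\tau^{\otimes s}/p_z$. Convexity of relative entropy,
subadditivity of entropy, and operator monotonicity of the logarithm give
\[
 D(\Xi_z\|s\tau)=sD(\Xi_z/s\,\|\,\tau)\le D(\sigma_z\|\tau^{\otimes s})\le\log(1/p_z).
\]
There are at most $L$ outcomes, so $\Prb[\log(1/p_z)>\log L+x]\le\ee^{-x}$. Thus
$\E\log^2(1/p_z)\le C\log^2L$. Apply Lemma~\ref{lem:entropy} with
$g_z=\max\{\norm{\Xi_z}_\op,s/v\}$. Cauchy--Schwarz and
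Lemma~\ref{lem:occupation} give
\[
 \E\norm{(\Xi_z)_{10}}_\F^2\le\frac{4\E[g_z\log(1/p_z)]}{\log(2+d/v)}
 \le\frac{Cs\log L}{v\log(2+d/v)}
 \le\frac{Cs\log L}{\sqrt u\log(2+d/\sqrt u)},
\]
where the last step holds because $x\log(2+d/x)$ is increasing. Since
$u\le2\log L$,
\[
 \frac{\log L}u=\log\left(2+\frac{d^2}{\log L}\right)
 \le\log\left(2+\frac{2d^2}u\right)\le3\log\left(2+\frac d{\sqrt u}\right).
\]
Hence $\E\norm{(\Xi_z)_{10}}_\F^2\le Cs\sqrt u$, and \eqref{eq:score} completes
the proof.
\end{proof}

\subsection{Completion of the lower bounds}

The following lemma is the argument of \cite[Proposition~4.13]{NZ26} with a
general information bound.

\begin{lemma}[From information to samples]\label{lem:samples}
There is a universal $\eta_0>0$ with the following property. Let $r\le d/2$,
$\phi>0$ and $0<\eta\le\eta_0$. Suppose a protocol with $n$ samples estimates
every $\rho_X$ to trace norm error $\eta$ with probability at least $2/3$.
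Suppose also that each POVM it uses on $s$ samples has Fisher information trace
at most $\phi\,ds/r$ at every $X$. Then $n\ge c\,dr^2/(\eta^2\phi)$.
\end{lemma}

\begin{proof}
Let $a=\Lambda\eta$ and $K=K(\delta)$, for constants $\Lambda,\delta$ chosen
below, and run the protocol $K$ times. Suppose $Kn\le dr^2/(\phi a^2)$. By
Fact~\ref{fact:trees}(a), the transcript has Fisher information trace at most
$d^2r/a^2\le pd/a^2$, since $p=2mr\ge dr$. Parts (b) and (c) then give, for a
universal $c_1>0$,
\[
 c_1ar\le\E\norm{\widehat X-X}_1\le(14/\Lambda+2\delta)ar.
\]
This is a contradiction once $14/\Lambda+2\delta<c_1$. Take
$\eta_0=1/(4\Lambda)$, so that $a\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eps_0=\eta_0/8$ and $r'=\min\{r,\lfloor d/2\rfloor\}$, so that
$r/3\le r'\le r$. Replacing $r$ by $r'$ does not increase $\kappa$, and it
increases $\lambda$ by a factor of at most $3$. We use the family $\rho_X$ of rank
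$r'$.

For (a), run the protocol on $\Phi(\rho_X)$. On success,
$\norm{(2\widehat\rho-\Id/d)-\rho_X}_{(r')}\le2\eps$. Projecting onto the states
of rank at most $r'$ gives trace norm error at most $8\eps$. Now apply
Proposition~\ref{prop:noisy} and Lemma~\ref{lem:samples}.

For (b), Proposition~\ref{prop:exact} and Lemma~\ref{lem:samples} give
$n\ge c\,dr^2/(\eps^2\lambda)$. If $r=1$, then $\kappa_0=1\ge\lambda$, and this
term dominates. If $r\ge2$, the protocol also learns every state supported on a
fixed subspace of dimension $r$. Part (a) in dimension $r$ then gives
$n\ge cr^3/(\eps^2\kappa_0)$.
\end{proof}

\section{Tomography with few outcomes}\label{sec:upper}

We prove Theorem~\ref{thm:kyfan} in the first two subsections and
Theorem~\ref{thm:rank} in the last two.

\subsection{The Gaussian estimator without a rank promise}

\begin{lemma}[Exponential moment identity]\label{lem:mgf}
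Let $(J,G)$ be the outcome of $\M_s$ on $\rho^{\otimes s}$. For every Hermitian
$H\prec\Id$,
\[
 \E\left[\ee^{\Tr(HGG^\dagger)}\det(\Id-H)^J\right]
 =\left(\Tr\bigl(\rho(\Id-H)^{-1}\bigr)\right)^s.
\]
\end{lemma}

\begin{proof}
Put $V=(\Id-H)^{-1/2}$. The measure
$\ee^{\Tr(HGG^\dagger)}\det(\Id-H)^\ell\dd\gamma_\ell(G)$ is the image of
$\gamma_\ell$ under $G\mapsto VG$. By Fact~\ref{fact:gauss}, $V^{\otimes s}$
commutes with $\Delta_\ell$ and $(\Gamma_\ell^+)^{1/2}$. Hence
\[
 \int\ee^{\Tr(HGG^\dagger)}\det(\Id-H)^\ell\,\M_s(\ell,\dd G)
 =V^{\otimes s}\left(\int\M_s(\ell,\dd G)\right)V^{\otimes s}.
\]
The sum over $\ell$ is $(V^2)^{\otimes s}$. Take the trace against
$\rho^{\otimes s}$.
\end{proof}

\begin{proposition}[Ky Fan error of the Gaussian estimator]\label{prop:gauss}
Let $\rho$ be any state. Let $(J_i,G_i)$, for $1\le i\le B$, be independent
outcomes of $\M_s$ on $\rho^{\otimes s}$. Put $n=Bs$ and
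$\overline Y=\frac1n\sum_i(G_iG_i^\dagger-J_i\Id)$. For every $1\le r\le d$,
\[
 \E\norm{\overline Y-\rho}_{(r)}\le
 C\left(\sqrt{\frac{dr}n\left(1+\frac r{\sqrt s}\right)}+\frac{dr}n\right).
\]
\end{proposition}

\begin{proof}
Let $Z=n(\overline Y-\rho)$ and $K=\sum_iJ_i$. For $|x|\le1/2$, we have
$\log(1-x)\ge-x-x^2$ and $(1-x)^{-1}\le1+x+2x^2$. Apply Lemma~\ref{lem:mgf} to
$\theta H$, where $H\in\mathcal T_r$ and $0<\theta\le1/2$. Independence and
$\Tr H^2\le r$ give
\begin{equation}\label{eq:mgf}
 \E\exp\bigl(\theta\Tr(HZ)-\theta^2rK\bigr)\le\exp(2n\theta^2).
\end{equation}

Let $\mathcal N$ be a maximal $1/4$-separated subset of $\mathcal T_r$ in operator
norm. Each element of $\mathcal T_r$ is a product $UV^\dagger$ of two points in
the operator norm unit ball of $\C^{d\times r}$. The volume bound for covering
this ball gives $\log|\mathcal N|\le Cdr$. A difference of two elements of
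$\mathcal T_r$ has rank at most $2r$, so \eqref{eq:dual} implies
$\norm Z_{(r)}\le2\max_{H\in\mathcal N}\Tr(HZ)$. Summing \eqref{eq:mgf} over
$\mathcal N$ and applying Jensen's inequality gives
\[
 \tfrac12\E\norm Z_{(r)}\le\frac{Cdr}\theta+\theta(2n+r\E K).
\]
Take $\theta=\min\{1/2,\sqrt{dr/(n+r\E K)}\}$, and use $\E K\le Cn/\sqrt s$ from
Fact~\ref{fact:gauss}.
\end{proof}

\subsection{Simulating the joint measurement}

We say that a randomly chosen POVM \emph{simulates $\M$ at rate $a$} if, on every
input and averaged over the random choice, it reports an erasure with probability
$1-a$ and otherwise reports a value with exactly the outcome law of $\M$.

\begin{lemma}[Exact simulation]\label{lem:simulation}
\leavevmode
\begin{enumerate}
\item $\M_1$ can be simulated with $L$ outcomes at rate $\min\{L-1,d\}/d$.
\item $\M_s$ can be simulated with $D^2+1$ outcomes at rate at least $3/16$, where
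$D=\binom{d^2+s-1}s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\ell=\min\{L-1,d\}$, and let $e_1,\dots,e_d$ be the columns of a Haar
random unitary. Use the effects $e_ie_i^\dagger$ for $i\le\ell$, with the
remainder as the erasure. On outcome $i$, report $\chi e_i$. Here $\chi$ is drawn
independently from the law of the length of a standard complex Gaussian vector,
reweighted by $\chi^2/d$. In polar coordinates, the averaged operator-valued
measure is $(\ell/d)\,gg^\dagger\dd\gamma_1(g)$.

(b) The effects of $\M_s$ lie in the algebra $\mathcal A$ of operators that
commute with permutations of the samples. This $*$-algebra has dimension $D$, so
it is isomorphic to a direct sum of matrix algebras whose sizes sum to some
$D_0\le D$. Let $\mathrm T$ be the sum of the traces of these blocks. With respect
to the probability measure $\nu=\mathrm T(\M_s(\cdot))/D_0$, the POVM has a density
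$M_z\in\mathcal A$ with $M_z\succeq0$, $\mathrm T(M_z)=D_0$ and
$\int M_z\dd\nu=\Id$. In particular, $\norm{M_z}_\op^2\le\mathrm T(M_z^2)\le D^2$.

Draw $z_1,\dots,z_q$ independently from $\nu$, where $q=D^2$. Call $i$ \emph{good}
if $\norm{\sum_{j\ne i}M_{z_j}}_\op\le3q$. This event is independent of $z_i$.
Since
\[
 \E\,\mathrm T\Bigl[\Bigl(\sum_{j\ne i}(M_{z_j}-\Id)\Bigr)^2\Bigr]\le qD^2=q^2,
\]
Markov's inequality shows that its probability $a'$ is at least $3/4$. If any
index is good, then $\sum_jM_{z_j}\preceq4q\Id$. Thus the effects $M_{z_i}/(4q)$
for good $i$, together with an erasure, form a POVM. On outcome $i$, report $z_i$.
The averaged effect of reporting a value in a set $E$ is
\[
 q\cdot a'\int_E\frac{M_z}{4q}\dd\nu(z)=\frac{a'}4\M_s(E).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kyfan}]
We obtain success probability $0.98$, which will be useful later. Suppose that
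$s\le\min\{t,r^2\}$ and that $\M_s$ can be simulated with $L$ outcomes at rate
$a$. Let $B=\lceil C_0dr^2/(\eps^2s^{3/2})\rceil$. By Chebyshev's inequality,
$O(B/a)$ independent trials produce at least $B$ unerased outcomes with
probability $0.99$. Given the erasure pattern, these are independent outcomes of
$\M_s$. For large $C_0$, Proposition~\ref{prop:gauss} and Markov's inequality
give $\norm{\overline Y-\rho}_{(r)}\le\eps/2$ with probability $0.99$. Output a
nearest state. The number of samples is $O(dr^2/(\eps^2a\sqrt s))$, so it
suffices to achieve $a\sqrt s=\Omega(\kappa)$.

Let $c_0$ be a small constant, and let $K_0=2/\sqrt{c_0}\ge2$. If
$\kappa\le K_0$, take $s=1$. Lemma~\ref{lem:simulation}(a) gives
$a\ge\frac12\min\{1,L/d\}\ge\kappa/(2K_0)$.

If $\kappa>K_0$, take $s=\lfloor c_0\kappa^2/4\rfloor\ge1$. Since
$\sqrt u\ge\kappa-1\ge\kappa/2$, we have $s\le c_0u$. Write $b=\log L$ and
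$\Lambda=\log(2+d^2/b)$, so that $u=b/\Lambda$ and $\Lambda\ge\log2$. The function
$x\log(\ee+\ee d^2/x)$ is increasing. Therefore, for small $c_0$,
\[
 \log D\le s\log\left(\ee+\frac{\ee d^2}s\right)
 \le\frac{c_0b}\Lambda\log\left(\ee+\frac{\ee d^2\Lambda}{c_0b}\right)
 \le\frac{c_0b}\Lambda\left(1+2\Lambda+\log\frac1{c_0}\right)\le\frac b4.
\]
As $L\ge d\kappa\ge4$, we get $D^2+1\le\sqrt L+1\le L$, and
Lemma~\ref{lem:simulation}(b) applies.
\end{proof}

\subsection{A joint measurement for the off-diagonal block}

We use the notation of Section~\ref{sec:excitations}. Fix an integer
$1\le k\le r$, and integers $s,j,q$ satisfying
\begin{equation}\label{eq:parameters}
 \bigl(s=kr,\ j=0\bigr)\quad\text{or}\quad\bigl(4k^2\le s\le kr,\ j=k\bigr),
 \qquad\text{and}\qquad q=\left\lceil k\left(1+\frac{jr}s\right)^j\right\rceil.
\end{equation}

\begin{proposition}[Properties of the measurement]\label{prop:rotation}
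There is a randomly chosen POVM on $s$ samples with $4mq+1$ outcomes, and an
estimate $T\in\C^{m\times r}$ computed from the seed and the outcome, with the
following properties. We always have $\norm T_\F^2\le Cmr/(ks)$. If the input is
$\sigma^{\otimes s}$ and $\xi\coloneqq\norm{r\sigma_{00}-\Pi}_\op\le1/(2s)$, then
\[
 \norm{\E T-\sigma_{10}}_\F\le Cs\xi\sqrt{r/k}\,\norm{\sigma_{10}}_\F.
\]
\end{proposition}

Identify $\cH_1$ with $S^\perp\otimes\mathcal K$, where
$\mathcal K=\bigoplus_{a=1}^sS^{\otimes(s-1)}$ and $a$ is the position of the
sample outside $S$. For $h\in S$, let $A_h:\cH_0\to\mathcal K$ be the map whose
$a$-th component applies $h^\dagger$ to the $a$-th factor. Then
\[
 R_{fh^\dagger}=f\otimes A_h,\qquad
 A_h^\dagger A_{h'}=\sum_a(hh'^\dagger)^{[a]}.
\]
For a unit vector $h\in S$, define a weight operator on $\cH_0$ by
\[
 w_h\coloneqq r^j\,\E_{\cS}\prod_{a\in\cS}(hh^\dagger)^{[a]}
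 =r^j\binom sj^{-1}\binom{N_h}j,
\]
where $\cS$ is a uniformly random $j$-element subset of $\{1,\dots,s\}$. It is a
nondecreasing function of $N_h$. In the state $r^{-s}w_h$, the observable $N_h$
has the law of $j+\Bin(s-j,1/r)$. Hence \eqref{eq:parameters} gives
\begin{equation}\label{eq:weights}
 \tr w_h=1,\qquad k\le\tr(w_hN_h)\le2k,\qquad\tr(w_hN_h^2)\le5k^2.
\end{equation}

The seed consists of independent Haar random unit vectors $h_1,\dots,h_q\in S$. We
write $w_l,A_l,N_l$ for the operators associated with $h_l$, and set
\[
 \Sigma_0\coloneqq\frac1q\sum_{l=1}^qw_l,\qquad
 \Sigma_1\coloneqq\frac1q\sum_{l=1}^qA_lw_lA_l^\dagger.
\]
To build a POVM from these operators, we must remove their large eigenvalues. The
next two lemmas show that this loses only a constant fraction of the signal.

\begin{lemma}[Second moments]\label{lem:moments}
$\E\tr\Sigma_0^2\le3$ and $\E\tr\Sigma_1^2\le Ck^2r/s$.
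\end{lemma}

\begin{proof}
Let $\cS,\cS'$ be independent copies of the random subset, and let
$\alpha=|\cS\cap\cS'|$. A union bound gives
\begin{equation}\label{eq:overlap}
 \Prb[\alpha=i]\le\binom ji\left(\frac js\right)^i\le\frac{(j^2/s)^i}{i!},
 \qquad\text{and}\qquad \frac{j^2}s\le\frac14.
\end{equation}

\emph{Diagonal terms.} The operator $r^{-s}w_h^2$ is the average of $r^\alpha$
times the product state that equals $hh^\dagger$ on $\cS\cup\cS'$ and $\Pi/r$
elsewhere. In this state, $N_h$ has mean at most $3k$ and variance at most $k$. By
\eqref{eq:overlap}, $\E r^\alpha\le(1+jr/s)^j\le q/k$. Thus
\[
 \tr w_h^2\le q/k,\qquad
 \tr\bigl((A_hw_hA_h^\dagger)^2\bigr)=\tr(w_h^2N_h^2)\le10kq.
\]
The diagonal terms therefore contribute at most $1$ to $\tr\Sigma_0^2$ and at
most $10k$ to $\tr\Sigma_1^2$.

\emph{Cross terms.} For independent Haar random $h,h'$, let
$x=r|h^\dagger h'|^2$. Its moments are $\E x^i=r^i/\binom{r+i-1}i\le i!$. Taking
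the trace one factor at a time gives $\tr(w_hw_{h'})=\E_{\cS,\cS'}x^\alpha$. By
\eqref{eq:overlap}, this has mean at most $4/3$, which proves the first claim.

For the second claim, let $n_a\in\{0,1,2\}$ count how many of $\cS,\cS'$ contain
$a$. We expand
\begin{equation}\label{eq:cross}
 \tr(A_hw_hA_h^\dagger A_{h'}w_{h'}A_{h'}^\dagger)
 =\sum_{a,a'}\tr\bigl(w_h(hh'^\dagger)^{[a]}w_{h'}(h'h^\dagger)^{[a']}\bigr).
\end{equation}
For fixed $\cS,\cS'$, each summand is a product over positions. A position outside
$\{a,a'\}$ contributes $x$ if it lies in $\cS\cap\cS'$, and $1$ otherwise. If
$a=a'$, that position contributes $r^{n_a-1}$. If $a\ne a'$, the two positions
together contribute $r^{n_a-1}r^{n_{a'}-1}x/r$. Put $y=\max\{1,x\}$ and
\[
 Z=\sum_ar^{n_a-1}\le\frac sr+2j+\alpha r\le3k+\alpha r\le(3+\alpha)r.
\]
The sum for fixed $\cS,\cS'$ is then at most
\[
 y^{\alpha+1}(Z+Z^2/r)\le y^{\alpha+1}(4+\alpha)(3k+\alpha r).
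\]
Since $\E y^{i+1}\le2(i+1)!$, the bound \eqref{eq:overlap} shows that
\eqref{eq:cross} has mean at most
\[
 \sum_{i\ge0}2(i+1)(4+i)(3k+ir)(j^2/s)^i\le C(k+rj^2/s).
\]
Finally, $j\le k$ and $k\le k^2r/s$.
\end{proof}

For a constant $\Lambda\ge1$, let $Q_0$ and $Q_1$ be the spectral projectors of
$\Sigma_0$ and $\Sigma_1$ for the intervals $[0,\Lambda]$ and $[0,\Lambda kr/s]$,
respectively.

\begin{lemma}[Signal after truncation]\label{lem:signal}
If $\Lambda$ is a sufficiently large universal constant, then
\[
 \vartheta\coloneqq\E\,\frac1q\sum_{l=1}^q\tr(Q_0w_lA_l^\dagger Q_1A_l)
 \qquad\text{satisfies}\qquad|\vartheta|\ge k/2.
\]
\end{lemma}

\begin{proof}
Let $\E$ include the average over $l$, and drop this subscript. Since
$A^\dagger A=N$,
\begin{equation}\label{eq:loss}
 \E\tr(wN)-\vartheta=\E\tr(Q_1^\perp\Sigma_1)+\E\tr(AQ_0^\perp w\,A^\dagger Q_1).
\end{equation}
By Lemma~\ref{lem:moments}, the first term on the right is at most
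$\E\tr\Sigma_1^2/(\Lambda kr/s)\le Ck/\Lambda$. By Cauchy--Schwarz and
\eqref{eq:weights}, the modulus of the second is at most
\[
 \sqrt{2k\,\E\tr(Q_0^\perp wQ_0^\perp N)}.
\]
To bound this expression, let $g=k\sqrt\Lambda$ and use $N\preceq g\Id+(N-g)_+$.
First,
\[
 g\,\E\tr(Q_0^\perp w)=g\,\E\tr(Q_0^\perp\Sigma_0)\le3g/\Lambda=3k/\sqrt\Lambda.
\]
Next, the ordered eigenvalues of $Q_0^\perp wQ_0^\perp$ are at most those of $w$.
Both $w$ and $(N-g)_+$ are nondecreasing functions of $N$. The von Neumann trace
inequality and \eqref{eq:weights} therefore give
\[
 \tr\bigl(Q_0^\perp wQ_0^\perp(N-g)_+\bigr)\le\tr\bigl(w(N-g)_+\bigr)
 \le\frac{\tr(wN^2)}g\le\frac{5k}{\sqrt\Lambda}.
\]
Thus \eqref{eq:loss} has modulus at most $Ck\Lambda^{-1/4}$, while
$\E\tr(wN)\ge k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
\emph{The measurement.} Fix an orthonormal basis $f_1,\dots,f_m$ of $S^\perp$.
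Define $W_l:\cH_0\to\cH_0$ and $V_{il}:\cH_1\to\cH_0$ by
\[
 W_l=\frac{w_l^{1/2}Q_0}{\sqrt{\Lambda mq}},\qquad
 V_{il}=\frac{f_i^\dagger\otimes w_l^{1/2}A_l^\dagger Q_1}{\sqrt{\Lambda qkr/s}},
\]
and extend them by zero to the whole space. By the choice of $Q_0$ and $Q_1$,
\begin{equation}\label{eq:normalization}
 \sum_{i,l}W_l^\dagger W_l\preceq P_0,\qquad\sum_{i,l}V_{il}^\dagger V_{il}\preceq P_1.
\end{equation}
For $i\le m$, $l\le q$ and a fourth root of unity $\omega$, let
\[
 M_{il\omega}=\tfrac14(W_l+\omega V_{il})^\dagger(W_l+\omega V_{il}).
\]
Then
\[
 \sum_\omega M_{il\omega}=W_l^\dagger W_l+V_{il}^\dagger V_{il},\qquad
 \sum_\omega\overline\omega M_{il\omega}=W_l^\dagger V_{il}.
\]
By \eqref{eq:normalization}, these $4mq$ effects sum to at most $\Id$. One more
effect completes the POVM, and on that outcome we set $T=0$. On outcome
$(i,l,\omega)$, we set
\[
 T=\frac{\overline\omega f_ih_l^\dagger}\gamma,\qquad
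 \gamma\coloneqq\frac\vartheta\Lambda\sqrt{\frac s{mkr}}.
\]
Lemma~\ref{lem:signal} gives
$\norm T_\F\le|\gamma|^{-1}\le2\Lambda\sqrt{mr/(ks)}$, which is the first claim.

\emph{The mean.} Put $X=\sigma_{10}\sigma_{00}^{-1}$ and
$\mathcal E=(r\sigma_{00})^{\otimes s}-P_0$. The assumption on $\xi$ gives
\begin{equation}\label{eq:perturbation}
 \norm{\mathcal E}_\op\le2s\xi,\qquad\norm X_\F\le2r\norm{\sigma_{10}}_\F,\qquad
 \norm{X/r-\sigma_{10}}_\F\le2\xi\norm{\sigma_{10}}_\F.
\end{equation}
We have the exact identity
$P_1\sigma^{\otimes s}P_0=R_X\sigma_{00}^{\otimes s}=r^{-s}R_X(P_0+\mathcal E)$.
Therefore $\gamma\E T=T_1+T_2$, where
\[
 T_1=\E\sum_{i,l}\tr(W_l^\dagger V_{il}R_X)\,f_ih_l^\dagger,\qquad
 T_2=\E\sum_{i,l}\tr(W_l^\dagger V_{il}R_X\mathcal E)\,f_ih_l^\dagger.
\]
Each row of $T_1$ is the image of the corresponding row $x^\dagger$ of $X$ under
the linear map
\[
 x^\dagger\longmapsto\frac1{\Lambda q}\sqrt{\frac s{mkr}}\;
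 \E\sum_l\tr(Q_0w_lA_l^\dagger Q_1A_x)\,h_l^\dagger.
\]
The traces are unchanged if $x$ and all the $h_l$ are rotated by one unitary on
$S$. The map therefore commutes with every such unitary, so it is a scalar. Its
trace is obtained by setting $x=h_l$ in the $l$-th summand, and equals $\gamma$.
Hence $T_1=\gamma X/r$.

To bound $T_2$, fix $Y$ with $\norm Y_\F=1$. We have
$\tr(W_l^\dagger W_l)\le1/(mq)$ and $\E\sum_{i,l}|f_i^\dagger Yh_l|^2=q/r$.
Cauchy--Schwarz, \eqref{eq:normalization} and \eqref{eq:RR} give
\begin{align*}
 |\Tr(Y^\dagger T_2)|^2
 &\le\Bigl(\E\sum_{i,l}|f_i^\dagger Yh_l|^2\tr(W_l^\dagger W_l)\Bigr)
 \Bigl(\E\sum_{i,l}\tr(\mathcal ER_X^\dagger V_{il}^\dagger V_{il}R_X\mathcal E)\Bigr)\\
 &\le\frac1{mr}\cdot\norm{\mathcal E}_\op^2\,\frac sr\norm X_\F^2.
\end{align*}
Thus $\norm{T_2/\gamma}_\F\le2\Lambda\norm{\mathcal E}_\op\norm X_\F/\sqrt{kr}$.
Since $\E T=X/r+T_2/\gamma$, the second claim follows from
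\eqref{eq:perturbation}.
\end{proof}

\subsection{Completion of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
If $r=d$, then $\kappa=\kappa_0$ and Theorem~\ref{thm:kyfan} suffices. That
theorem also suffices if $\lambda$ is at most a constant $K_1$, since then
$\kappa\ge\min\{1,L/d\}\ge\lambda/K_1$. So assume $r<d$ and $\lambda>K_1$, where
$K_1\ge12$ is large. In particular, $L\ge d$ and $r\ge2$.

\paragraph{Parameters.}
Let $k=\lfloor\lambda/12\rfloor$. We choose $s\le t$ and $j,q$ as in
\eqref{eq:parameters} with $4q\le L/d$, which ensures $4mq+1\le L$. If $t\ge kr$,
take $s=kr$, $j=0$ and $q=k$.

Otherwise, take $s=t$ and $j=k$, noting that $4k^2\le\lambda^2\le t$. Put
$\theta=\log(2+\beta r/t)$. By \eqref{eq:lambda} and $t/r<k$, we have
$\beta/\theta\ge\lambda-1-k\ge6k$. Hence $k\le\beta$, and
$(1+kr/t)^k\le\ee^{k\theta}\le\ee^{\beta/6}$. Since $\beta\ge\log(1+K_1)$ is
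large,
\[
 4q\le8\beta\ee^{\beta/6}\le\ee^\beta-1=L/d.
\]

Let $\delta>0$ be a small universal constant, to be fixed at the end. The
constants $C$ below do not depend on it. Put $\zeta=\delta\eps\sqrt k/r$, so that
$d/\zeta^2=O(dr^2/(\eps^2\lambda))$.

\paragraph{The first stage.}
Apply Theorem~\ref{thm:kyfan} with $r=t=1$, and project in operator norm onto the
states of rank at most $r$. With $O(d/\zeta^2)$ samples and probability $0.98$,
this gives such a state $\widetilde\rho$ with
$\norm{\widetilde\rho-\rho}_\op\le\zeta$. We condition on this event. Choose an
$r$-dimensional subspace $S$ containing the support of $\widetilde\rho$. With
respect to $S$,
\begin{equation}\label{eq:pilot}
 \norm{\rho_{00}-\widetilde\rho}_\op\le\zeta,\qquad
 \norm{\rho_{10}}_\F\le\sqrt r\,\zeta,\qquad
 \eta\coloneqq\Tr\rho_{11}=\Tr(\widetilde\rho-\rho_{00})\le r\zeta.
\end{equation}
The second stage estimates the three blocks using separate samples. Its
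measurements depend only on $\widetilde\rho$ and the seed.

\paragraph{The off-diagonal block.}
We first make the state nearly flat on $S$. A different flattening step serves a
similar purpose in \cite{CLL24}. Let $F=(\Id_S+r\widetilde\rho)^{-1/2}$ on $S$.
Then $\Tr F^{-2}=2r$, and so $\Tr F^2\ge r/2$ by Cauchy--Schwarz. Define the channel
\[
 \Psi(\rho)=(F\oplus\Id)\rho(F\oplus\Id)
 +\Tr\bigl((\Id_S-F^2)\rho_{00}\bigr)\frac{F^2}{\Tr F^2}.
\]
From $F\widetilde\rho F=(\Id_S-F^2)/r$ we get $\Psi(\widetilde\rho)=\Pi/r$. By
linearity and \eqref{eq:pilot}, the state $\sigma=\Psi(\rho)$ satisfies
\[
 \sigma_{10}=\rho_{10}F,\qquad
 \xi=\norm{r\sigma_{00}-\Pi}_\op\le r\left(\zeta+r\zeta\cdot\frac2r\right)=3\delta\eps\sqrt k.
\]
Since $s\le r^2$, $k\le r$ and $\eps\le r^{-3}$, we have
$s\sqrt k\,\eps\le r^{-1/2}$. Thus $s\xi\le1/2$ when $\delta\le1/6$, and
Proposition~\ref{prop:rotation} gives
\[
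 \norm{\E T-\rho_{10}F}_\F\le Cs\xi\sqrt{r/k}\cdot\sqrt r\,\zeta
 \le C\delta^2s\sqrt k\,\eps^2\le C\delta\eps/\sqrt r.
\]
Let $\overline T$ be the average of $\lceil mr^2/(\delta^2\eps^2ks)\rceil$
independent copies of $T$, each with a fresh seed. This uses
$O(dr^2/(\eps^2k))$ samples, and
$\E\norm{\overline T-\E T}_\F^2\le C\delta^2\eps^2/r$. Set
$\widehat\rho_{10}=\overline TF^{-1}$. Since $\norm{F^{-1}}_\F=\sqrt{2r}$,
\[
 \E\norm{\widehat\rho_{10}-\rho_{10}}_1
 \le\sqrt{2r}\,\E\norm{\overline T-\rho_{10}F}_\F\le C\delta\eps.
\]

\paragraph{The block outside $S$.}
Measure each of $n_1=\lceil d/\zeta^2\rceil$ samples with the POVM consisting of
$\Pi$ and a fresh Haar random basis of $S^\perp$. It has $m+1\le L$ outcomes. As
in Lemma~\ref{lem:simulation}(a), this produces $n'\sim\Bin(n_1,\eta)$ independent
outcomes $g_i$ of $\M_1$ on the state $\rho_{11}/\eta$. Let
$Y=n_1^{-1}\sum_{i\le n'}(g_ig_i^\dagger-\Id_m)$; if $\eta=0$, then
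$Y=\rho_{11}=0$. Conditionally on $n'$, Proposition~\ref{prop:gauss} with $r=s=1$
gives
\[
 \E\norm{Y-\rho_{11}}_\op\le\frac{C\,\E(\sqrt{dn'}+d)}{n_1}
 +\E\left|\frac{n'}{n_1}-\eta\right|
 \le C(\zeta\sqrt\eta+\zeta^2)\le C\zeta\sqrt{r\zeta}.
\]
Let $\widehat\rho_{11}$ be a Hermitian matrix of rank at most $r$ nearest to $Y$
in operator norm. Since $\rho_{11}$ also has rank at most $r$,
\[
 \E\norm{\widehat\rho_{11}-\rho_{11}}_1\le4r\,\E\norm{Y-\rho_{11}}_\op
 \le C(\delta\eps\sqrt k)^{3/2}\le C\delta\eps.
\]

\paragraph{The block on $S$.}
The channel $\rho\mapsto\rho_{00}+\Tr(\rho_{11})\Pi/r$ outputs a state on $S$. By
Theorem~\ref{thm:kyfan} in dimension $r$, we can estimate this state to trace norm
error $\delta\eps$ with probability $0.98$, using $O(r^3/(\eps^2\kappa_0))$
samples. Subtract $\Tr(\widehat\rho_{11})\Pi/r$ to obtain $\widehat\rho_{00}$. Its
error is at most $\delta\eps+\norm{\widehat\rho_{11}-\rho_{11}}_1$.

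\medskip
By Markov's inequality and a union bound, the Hermitian matrix with these blocks
is within $C\delta\eps$ of $\rho$ in trace norm with probability at least $2/3$.
Choose $\delta$ so that $C\delta\le1/2$, and output a nearest state.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outcomes}]
(a) By Theorems~\ref{thm:lower} and~\ref{thm:kyfan}, the rate is attainable
exactly when $\kappa=\Omega(v)$. Put $b=\log L$ and $b_*=v^2\log(2d/v)$. If
$b\ge b_*$, then $L\ge d\,2^{v^2}/v\ge dv$ and $\log(2+d^2/b)\le2\log(2d/v)$. So
$u\ge v^2/2$ and $\kappa\ge v/\sqrt2$.

Conversely, suppose $\kappa\ge cv$ and $b<b_*$. If $v\le2/c$, then
$L\ge\max\{2,cd\}$ gives $b=\Omega(b_*)$. Otherwise $u\ge(cv/2)^2$. Since
$b<b_*\le dv$, we get $b=u\log(2+d^2/b)\ge u\log(2+d/v)=\Omega(b_*)$.

(b) Here $\lambda=\min\{r,L/d\}$. Since $\kappa_0\ge\min\{1,L/r\}$ and $d\ge r^2$,
we have $r/\kappa_0\le d/\lambda$. Apply Theorems~\ref{thm:lower}
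and~\ref{thm:rank}.
\end{proof}

\section{Discussion}\label{sec:discussion}

With unlimited outcomes, a rank promise does not affect the rate: rank-$r$
tomography and Ky Fan estimation cost the same up to constants. With few
outcomes, their costs can differ by a factor of order $r$, for instance when
$d=t=r^2$, $L=dr$ and $\eps\le r^{-3}$. The reason is that, for a state of exact
rank with a nearly known support, it is rare for a sample to leave that support.
A few outcomes can describe such an event. Noise makes these events common, and
the measurement must then report much more.

The main question left open is the complexity of rank-$r$ tomography when
$r\ll d$, $\eps>r^{-3}$ and $\kappa\ll\lambda$. We have not optimized the exponent
$3$, and we do not know whether Theorem~\ref{thm:lower}(b) is tight at constant
accuracy. We also do not know whether the rate in Theorem~\ref{thm:rank} can be
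attained nonadaptively.

Our protocols draw a fresh POVM in each round. We have not bounded the number of
distinct settings they need, or the size of circuits that implement them.
Deterministic and efficient versions with the same number of outcomes would be of
interest.

\section{AI disclosure}

This paper, including its proofs, was written by an AI system. It has not been
independently refereed.

\end{document}
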